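# Estimability of Causal Estimands with Missing Not at Random Data: An Exact Criterion and Sharp Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Completeness conditions identify treatment and mediation effects when a confounder and the outcome are missing not at random. We determine which identified effects can be estimated without smoothness assumptions. The setting is a scalar confounder and outcome with a density on the unit square, and a known positive lower bound on the response probabilities. The estimands are averages of a bounded continuous function of the confounder, the propensity score and the outcome regressions. Such an estimand has a pointwise consistent estimator if and only if this function is affine in the propensity of the fully observed variables that affect the missingness of the confounder. Thus the average treatment effect is estimable when that missingness depends only on the confounder and the treatment. Once it may also depend on a binary mediator, the total, natural direct and natural indirect effects remain identified but have no consistent estimator.

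An interval built from convex and concave envelopes measures the loss exactly. We construct an estimator whose limits all lie in this interval, and which is consistent when the confounder's response probability is Hölder continuous. Conversely, any estimator that is consistent at analytic laws has every point of the interval as a subsequential limit at a Baire-generic continuous law. Finally, if the response probabilities are only assumed positive, the average treatment effect is identified but is not a Borel function of the observed-data law.

## 1 Introduction

Observational studies estimate the average treatment effect (ATE) by adjusting for confounders. Mediation analysis splits this effect into a natural direct effect (NDE) and a natural indirect effect (NIE) (Pearl, 2001; Imai et al., 2010). Both tasks are harder when data are missing not at random (MNAR), so that response depends on unrecorded values. A common remedy combines an exclusion restriction with a completeness condition, under which an integral equation for the response probability has a unique solution (D'Haultfœuille, 2010).

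Yang et al. (2019) used this approach for missing confounders, and Zuo et al. (2022) used it for a missing mediator and outcome. Y. Li et al. (2023) treated several self-censored variables, and Zuo et al. (2026) studied conditional treatment effects. Ria et al. (2026) allowed both the confounder and the outcome to be missing. They identified the ATE under three mechanisms (I–III) and the natural effects under three parallel mechanisms (IV–VI).

However, the available estimators need more than the identification theorems do. Ria et al. (2026) use a parametric likelihood and propose less restrictive estimation as future work. Yang et al. (2019) impose smoothness, and W. Li et al. (2023) require a representer for a mean functional. The mediation estimator of Shan et al. (2024) places the inverse response probability in a Hölder ball. It is therefore natural to ask what can be estimated from the identifying assumptions themselves.

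Known negative results do not settle this question. Robins and Ritov (1997) and Canay et al. (2013) rule out uniform guarantees, while Maclaren and Nicholson (2019) and Graham and Rotnitzky (2026) study discontinuous functionals. Neither obstacle prevents a regularized estimator from converging at every fixed law.

The objective of this study is to answer the question for all six mechanisms, with a scalar, bounded and continuous confounder and outcome. Given a known lower bound on the response probabilities, we find a necessary and sufficient condition for pointwise consistent estimation within a broad class of estimands. The ATE satisfies it under Mechanisms I–III, but the total and natural effects violate it under Mechanisms IV–VI. We also find the exact range of limiting values when the condition fails. Without the lower bound, we show that the ATE has no Borel identification formula.

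Several tools are borrowed. Hiding a perturbation behind random signs is due to Ritov and Bickel (1990) and Robins and Ritov (1997). Boeken et al. (2026) and Sutherland (2026) used Baire category to obtain pointwise impossibility results for conditional independence tests, and our category step follows the pattern of the latter. Convex envelopes are the classical relaxation of integral functionals (Ekeland and Temam, 1976).

Section 2 defines the estimands. Section 3 proves the criterion and the sharp limits, and Section 4 treats positivity without a lower bound. Section 5 gives an illustration, and Section 6 discusses the findings.

## 2 Causal Estimands

Let $A$ be a binary treatment, $X$ a confounder and $Y$ an outcome. Let $S$ collect the fully observed variables and take values in a finite set $\mathcal S$. We assume that $(S,X,Y)$ has a density $p_s(x,y)$ on $\mathcal S\times[0,1]^2$, with $w_s(x)=\int p_s(x,y)\,dy>0$ for almost every $x$.

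Write $|w|=\sum_s w_s$. The propensity score is the vector $e(x)=w(x)/|w(x)|$, and the outcome regressions are $\mu_s(x)=E(Y\mid S=s,X=x)$. We study estimands

$$\psi(P)=E\big[F\{X,e(X),\mu(X)\}\big]=\int G\{x,w(x),\mu(x)\}\,dx, \tag{1}$$

where $G(x,w,\mu)=|w|F(x,w/|w|,\mu)$. The known function $F$ is bounded and continuous for $x\in[0,1]$, positive probability vectors $e$, and $\mu\in(0,1)^{\mathcal S}$.

### 2.1 Average Treatment Effect

Let $S=A$. Under consistency and unconfoundedness, the ATE $\tau=E\{Y(1)-Y(0)\}$ has the form (1) with $F=\mu_1-\mu_0$. Other examples are the value of the best treatment rule, $F=\max(\mu_0,\mu_1)$, and the numerator of the overlap-weighted effect, $F=e_0e_1(\mu_1-\mu_0)$.

### 2.2 Natural Direct and Indirect Effects

Let $S=(A,M)$ with a binary mediator $M$. Put $\nu_a=e_{a1}/(e_{a0}+e_{a1})$, which is $P(M=1\mid A=a,X)$, and $\delta_a=\mu_{a1}-\mu_{a0}$. Under sequential ignorability, the natural effects have the form (1) with

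$$F_{\rm NDE}=\mu_{10}-\mu_{00}+(\delta_1-\delta_0)\nu_0,\qquad F_{\rm NIE}=\delta_1(\nu_1-\nu_0). \tag{2}$$

The total effect is their sum. The controlled direct effect at level $m$ has $F=\mu_{1m}-\mu_{0m}$.

## 3 Estimation with Missing Confounder and Outcome

Let $R^X$ and $R^Y$ equal one when $X$ and $Y$, respectively, are recorded. Let $C=c(S)$, with range $\mathcal C$, be the part of $S$ that may affect $R^X$.

*Assumption 1:* $P(R^X=1\mid S,X,Y)=1/u_C(X)$. The probability $P(R^Y=1\mid S,X,Y,R^X)$ equals $1/v_S(R^X)$ (type 1), $1/v_S(X)$ (type 2), or $1/v_S(Y)$ (type 3).

When $C=S=A$, the three types are Mechanisms I–III of Ria et al. (2026). When $C=S=(A,M)$, they are Mechanisms IV–VI. The observed law consists of the subdensities $q_s(x,y)$, $q^{10}_s(x)$, $q^{01}_s(y)$ and $q^{00}_s$ of the patterns $(R^X,R^Y)=(1,1),(1,0),(0,1),(0,0)$.

*Definition 1:* The function $q_s$ is complete in $Y$ if $\int g(x)q_s(x,y)\,dx=0$ for almost every $y$ implies $g=0$ almost everywhere, for every measurable $g$ for which the integrals exist. Completeness in $X$ is defined symmetrically.

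*Assumption 2:* The following holds for every $s$.

- Type 1: $q_s$ is complete in $Y$, and $P(R^X=0\mid S=s)>0$.
- Type 2: the implication in Definition 1 holds for those $g$ that also satisfy $\int gq_s^{10}\,dx=0$.
- Type 3: $q_s$ is complete in both $X$ and $Y$.

*Assumption 3:* $u\le B$ and $v\le B$ for a known constant $1<B<\infty$.

Fix any one type, and let $\mathcal M_B$ be the set of laws satisfying Assumptions 1–3. Let $\mathcal M_\infty$ be the larger model in which $u$ and $v$ are only required to be finite. Estimators use $n$ independent observed records and may be randomized. Consistency at $P$ means convergence in probability to $\psi(P)$.

Assumption 1 gives

$$\kappa_s\int q_s(x,y)\{u_{c(s)}(x)-1\}\,dx=q_s^{01}(y), \tag{3}$$

$$\int q_s^{10}(x)\{u_{c(s)}(x)-1\}\,dx=q_s^{00}\quad\text{(type 2)}, \tag{4}$$

$$\int q_s(x,y)\{v_s(y)-1\}\,dy=q_s^{10}(x)\quad\text{(type 3)}. \tag{5}$$

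Here $\kappa_s=1$ for types 2 and 3. For type 1, $\kappa_s=P(R^Y=1\mid s,R^X=0)/P(R^Y=1\mid s,R^X=1)$. By Assumption 2, these equations determine $u$, and also $v$ for type 3. Every estimand (1) is then identified, because

$$w_s=b_su_{c(s)},\qquad b_s=\int q_s\,dy+q_s^{10},\qquad \mu_s(x)=\frac{\int yq_s(x,y)\bar v_s(y)\,dy}{\int q_s(x,y)\bar v_s(y)\,dy}, \tag{6}$$

where $\bar v_s=v_s$ for type 3 and $\bar v_s=1$ otherwise.

### 3.1 The Criterion

For $b\in(0,\infty)^{\mathcal S}$ and $z\in(0,\infty)^{\mathcal C}$, write $(b\circ z)_s=b_sz_{c(s)}$.

*Definition 2:* The function $F$ is *affine in the propensity of $C$* if $z\mapsto G(x,b\circ z,\mu)$ is linear for all $x$, $b$ and $\mu$.

Equivalently, $F$ is affine in the vector $P(C=\cdot\mid X=x)$ when $\mu$ and $P(S=\cdot\mid C,X=x)$ are held fixed.

**Theorem 1:** An estimand of the form (1) has an estimator that is consistent at every $P\in\mathcal M_B$ if and only if $F$ is affine in the propensity of $C$.

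The reason is that a sample reveals local averages of $u$ but cannot resolve its rapid oscillations. To measure their effect, let $\mathcal Z=[1,B]^{\mathcal C}$ and

$$H(x,z)=G\{x,b(x)\circ z,\mu(x)\},\qquad z\in\mathcal Z,$$

so that $\psi(P)=\int H\{x,u(x)\}\,dx$.

Let $\underline H(x,z)$ and $\overline H(x,z)$ be the minimum and maximum of $\sum_i\lambda_iH(x,z_i)$ over finite convex combinations $z=\sum_i\lambda_iz_i$ with $z_i\in\mathcal Z$. These are the convex and concave envelopes of $H(x,\cdot)$. Define

$$I(P)=[\psi^-(P),\psi^+(P)]=\left[\int\underline H\{x,u(x)\}\,dx,\ \int\overline H\{x,u(x)\}\,dx\right]. \tag{7}$$

This interval contains $\psi(P)$, and it is a single point when Definition 2 holds.

Let $\mathcal U$ be the set of measurable maps from $[0,1]$ to $\mathcal Z$. We say $u^k\to u$ *weakly* if $\int gu^k\to\int gu$ for every integrable $g$. In this topology $\mathcal U$ is compact and metrizable. The following lemma is proved in Supplementary Section S1.

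**Lemma 1:** Let $P$ satisfy Assumptions 1 and 3.

(a) If $u^k\in\mathcal U$ and $u^k\to u$ weakly, every limit point of $\int H\{x,u^k(x)\}\,dx$ lies in $I(P)$.

(b) For any $t\in I(P)$ and integrable $g_1,\ldots,g_l$, some $u'\in\mathcal U$ satisfies $\int H\{x,u'(x)\}\,dx=t$ and $\int g_iu'=\int g_iu$ for all $i$.

Theorem 1 will follow from the two sharper theorems below.

### 3.2 An Estimator That Attains the Interval

**Theorem 2:** For each estimand (1) there is an estimator $\hat\psi_n$ with the following properties at every $P\in\mathcal M_B$.

(a) The distance from $\hat\psi_n$ to $I(P)$ tends to zero in probability.

(b) If $u$ is Hölder continuous, with any unknown exponent and constant, then $\hat\psi_n$ is consistent.

**Estimation.** We use penalized minimum distance, in the spirit of Chen and Pouzo (2012). Estimate the observed subdensities by histograms with $N_n=\lceil n^{1/4}\rceil$ equal bins per axis, and add $1/n$ to $\hat q_s$ to make it positive. For type 1, estimate $\kappa_s$ by sample proportions, using the value one when the ratio is undefined.

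For each level $c$ of $C$, choose one $s$ with $c(s)=c$. For $g:[0,1]\to[1,B]$, let

$$\Lambda(g)=\sum_{k\ge0}2^{-k}\left|\kappa_s\iint y^k\{g(x)-1\}q_s\,dx\,dy-\int y^kq_s^{01}\,dy\right|.$$

For type 2, add the term $|\int(g-1)q_s^{10}\,dx-q_s^{00}|$. Let $\hat\Lambda$ be the plug-in version of $\Lambda$.

Let $\mathcal K_j$ be the set of $g:[0,1]\to[1,B]$ with $|g(x)-g(x')|\le j|x-x'|^{1/j}$. These sets increase with $j$, are compact in the uniform norm, and together contain every Hölder function with values in $[1,B]$. Choose $(\hat\jmath,\hat u_c)$ to minimize

$$\hat\Lambda(g)+j/\log n,\qquad j\ge1,\ g\in\mathcal K_j, \tag{8}$$

to within $1/n$. Choosing from fixed countable dense subsets makes the result measurable.

For type 3, obtain $\hat v_s$ from (5) in the same way, with $x$ and $y$ exchanged. Form $\hat b$, $\hat\mu$ and $\hat H$ from (6), and set $\hat\psi_n=\int\hat H\{x,\hat u(x)\}\,dx$.

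**Proof of Theorem 2.** The histograms converge in $L^1$ in probability. Indeed, bin averages of any integrable function converge in $L^1$, and the expected sampling error is at most $N_n/\sqrt n$. Also $\hat\kappa_s-\kappa_s=O_P(n^{-1/2})$. Hence $\sup_g|\hat\Lambda(g)-\Lambda(g)|\to0$ in probability.

The function $\Lambda$ is weakly continuous. Its only zero is $u_c$, by Assumption 2 and because moments determine an integrable function on $[0,1]$. Since $\bigcup_j\mathcal K_j$ is weakly dense among $[1,B]$-valued functions, (8) gives $\Lambda(\hat u_c)\to0$ in probability. By compactness, $\hat u\to u$ weakly in probability. The same argument applies to $\hat v$ for type 3.

Every subsequence has a further subsequence along which, almost surely, all these limits hold and, for almost every $x$, both $\hat b(x)\to b(x)$ and $\hat q_s(x,\cdot)\to q_s(x,\cdot)$ in $L^1$. By (6), $\hat\mu(x)\to\mu(x)$ for almost every $x$. Weak convergence of $\hat v$ suffices for this step.

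Therefore $\sup_{z\in\mathcal Z}|\hat H(x,z)-H(x,z)|\to0$ for almost every $x$. This supremum is at most $B\|F\|_\infty(|\hat b(x)|+|b(x)|)$, which converges in $L^1$. Generalized dominated convergence gives

$$\hat\psi_n-\int H\{x,\hat u(x)\}\,dx\to0. \tag{9}$$

Lemma 1(a) now proves (a).

For (b), suppose $u_c\in\mathcal K_{j_0}$. The histogram integrals in the $k$th term of $\hat\Lambda(u_c)$ differ from the corresponding sample means by $O\{(k+1)N_n^{-1/j_0}\}$. Those means have standard errors at most $B/\sqrt n$. The extra term for type 2 behaves in the same way, so $\hat\Lambda(u_c)=O_P(n^{-1/(4j_0)})$. By (8),

$$\hat\jmath\le j_0+\{\hat\Lambda(u_c)+1/n\}\log n<j_0+1$$

with probability tending to one. On the compact set $\mathcal K_{j_0}$, weak and uniform convergence coincide. Thus $\hat u\to u$ uniformly in probability, and (9) proves (b). ∎

### 3.3 No Estimator Improves on the Interval

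The converse already holds among continuous, strictly positive densities. Let $\Theta$ be the set of pairs $\theta=(f,u)$ in which each $f_s$ is continuous and positive on $[0,1]^2$, and each $u_c$ is continuous on $[0,1]$ with $1<u_c<B$. Under the uniform norm, $\Theta$ is an open subset of a Banach space. Define $P_\theta$ by

$$p_s=f_su_{c(s)}/Z(\theta),\qquad v\equiv v_0,$$

where $Z(\theta)$ normalizes the density and $v_0\in[1,B]$ is fixed. This law satisfies Assumption 1 for all three types at once.

Call $P_\theta$ *analytic* if $f$ and $u$ are real analytic. A subset of $\Theta$ is *residual* if its complement is a countable union of nowhere dense sets. Residual sets are dense by Baire's theorem.

**Theorem 3:** Let $T_n$ be any estimator of (1) that is consistent at every analytic $P_\theta\in\mathcal M_B$. For all $\theta$ in a residual subset of $\Theta$, the law $P_\theta$ belongs to $\mathcal M_B$ and has the following property. For every $t\in I(P_\theta)$, there is a deterministic subsequence along which $T_n\to t$ in $P_\theta$-probability.

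Theorem 3 applies to $\hat\psi_n$ by Theorem 2(b). For a residual set of $\theta$, the set of constant subsequential limits of $\hat\psi_n$ is therefore exactly $I(P_\theta)$.

The proof uses two lemmas. Let $\Theta^*$ be the set of $\theta$ such that, for each $s$, the sections $f_s(\cdot,y)$ span a dense subspace of the continuous functions on $[0,1]$, and so do the sections $f_s(x,\cdot)$. The first lemma, related to the genericity results of Andrews (2017), is proved in Supplementary Section S2.

**Lemma 2:** The set $\Theta^*$ is residual, its members with analytic $f$ are dense in $\Theta$, and $P_\theta\in\mathcal M_B$ for all $\theta\in\Theta^*$. The maps $\theta\mapsto\psi^\pm(P_\theta)$ are continuous on $\Theta$. If $H(x_0,\cdot)$ is not affine on $\mathcal Z$ for some $x_0$, then $\psi^-(P_\theta)<\psi^+(P_\theta)$.

Under $P_\theta$, the indicator $R^Y$ is an independent coin. We may therefore reveal every outcome and treat this coin as part of the estimator's randomization. The resulting record has a law $Q_\theta$ with density $f_s(x,y)/Z(\theta)$ when $R^X=1$ and $h_s(y)/Z(\theta)$ when $R^X=0$, where

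$$h_s(y)=\int f_s(x,y)\{u_{c(s)}(x)-1\}\,dx.$$

The map $\theta\mapsto Q_\theta$ is continuous in total variation.

The second lemma is the main step. It shows that a large oscillation of $u$ can be imitated, at any sample size, by a uniformly small joint change of $f$ and $u$.

**Lemma 3:** Let $\theta=(f,u)$ and $\tilde\theta=(f,\tilde u)$ belong to $\Theta$. Suppose that the closed ball of radius $2\eta$ about $\theta$ lies in $\Theta$, and that

$$r_s(y)=\int f_s(x,y)\{\tilde u_{c(s)}(x)-u_{c(s)}(x)\}\,dx$$

satisfies $\|r_s\|_\infty\le\eta^2$ for all $s$. Then, for every $n$, every $[0,1]$-valued statistic $\varphi$ of $n$ records and every $\varepsilon>0$, some $\theta'$ in that ball satisfies $E_{\theta'}\varphi\ge E_{\tilde\theta}\varphi-\varepsilon$.

**Proof.** Divide $[0,1]$ into $N$ equal cells. For $\xi\in\{-1,1\}^N$, let $\sigma(x)=\sqrt2\,\xi_j\sin(2\pi Nx)$ on the $j$th cell. This function is continuous, integrates to zero on each cell, and has $\int\sigma^2=1$. Define $\theta^\xi$ by

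$$f^\xi_s(x,y)=f_s(x,y)+\sigma(x)r_s(y)/\eta,\qquad u^\xi_c(x)=u_c(x)+\eta\sigma(x).$$

It lies within $\sqrt2\eta$ of $\theta$. Expanding the product gives

$$h_s^\xi=h_s+r_s+\eta\int\sigma f_s\,dx+\frac{r_s}{\eta}\int\sigma(u_{c(s)}-1)\,dx.$$

The first two terms sum to $\tilde h_s$. By uniform continuity, the last two tend to zero as $N\to\infty$, uniformly in $y$ and $\xi$.

Also $\iint f_s^\xi=\iint f_s$. Hence the subdensities $f_s^\xi/Z(\tilde\theta)$ and $\tilde h_s/Z(\tilde\theta)$ define a probability law $Q^\circ_\xi$. Its total variation distance from $Q_{\theta^\xi}$ tends to zero uniformly in $\xi$, and the same is true of the $n$-fold products because $n$ is fixed.

The likelihood ratio of $Q^\circ_\xi$ to $Q_{\tilde\theta}$ for $n$ records is

$$\prod_{i:R_i^X=1}\left\{1+\frac{\sigma(X_i)r_{S_i}(Y_i)}{\eta f_{S_i}(X_i,Y_i)}\right\}.$$

If no two recorded confounders share a cell, its average over $\xi$ equals one. Under $Q_{\tilde\theta}$, a shared cell has probability $O(n^2/N)$. Thus the average of $E_{\theta^\xi}\varphi$ over $\xi$ is at least $E_{\tilde\theta}\varphi-o(1)$ as $N\to\infty$. For large $N$, some $\theta^\xi$ has the required property. ∎

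**Proof of Theorem 3.** For an open interval $J$ with rational endpoints and an integer $l\ge1$, put

$$\mathcal V_J=\{\theta:I(P_\theta)\cap J\neq\emptyset\},$$

$$\mathcal W_{J,l}=\{\theta:P_\theta(T_n\in J)>1-1/l\text{ for some }n\ge l\}.$$

Both sets are open. We show that $\mathcal V_J$ lies in the closure of $\mathcal W_{J,l}$. By Lemma 2, it suffices to consider $\theta=(f,u)\in\mathcal V_J\cap\Theta^*$ with $f$ analytic.

Choose $t\in I(P_\theta)\cap J$. Lemma 1(b), applied to the monomials of degree at most $k$, gives $u^k\to u$ weakly with $\int H\{x,u^k(x)\}\,dx=t$. Every member of $\mathcal U$ is an almost everywhere limit of polynomial maps into the interior of $\mathcal Z$. We may therefore take the $u^k$ to be such polynomials, with $u^k\to u$ weakly and the integrals tending to $t$.

Then $\theta^k=(f,u^k)$ belongs to $\Theta^*$ and gives an analytic law. Since $G$ is homogeneous in $w$,

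$$\psi(P_{\theta^k})=\frac{Z(\theta)}{Z(\theta^k)}\int H\{x,u^k(x)\}\,dx\to t.$$

The functions $r_s$ of Lemma 3, computed with $\tilde u=u^k$, tend to zero pointwise and are equicontinuous. They therefore tend to zero uniformly.

Given any small $\eta>0$, fix $k$ with $\psi(P_{\theta^k})\in J$ and $\|r_s\|_\infty\le\eta^2$ for all $s$. Consistency at $P_{\theta^k}$ gives an $n\ge l$ with $P_{\theta^k}(T_n\in J)>1-1/l$. Apply Lemma 3 to the conditional probability of $T_n\in J$ given the records. This yields a member of $\mathcal W_{J,l}$ within $2\eta$ of $\theta$, as required.

Consequently $\mathcal V_J\setminus\mathcal W_{J,l}$ lies in the boundary of an open set and is nowhere dense. Remove these countably many sets from $\Theta^*$. For any remaining $\theta$ and any $t\in I(P_\theta)$, we have $\theta\in\mathcal W_{J,l}$ for every $l$ and every $J$ containing $t$. Letting $J$ shrink to $t$ and $l\to\infty$ produces the subsequence. ∎

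**Proof of Theorem 1.** If Definition 2 holds, then $I(P)=\{\psi(P)\}$ and Theorem 2(a) applies.

Otherwise some map $z\mapsto G(x_0,b\circ z,\mu)$ is not linear. Being homogeneous, it is not affine. A locally affine function on a connected open set is affine, so there is a point $z^0$ near which this map is not affine. After rescaling the coordinates of $b$, we may assume that $z^0$ is interior to $\mathcal Z$.

Take $u\equiv z^0$ and $f_s(x,y)=b_s\rho_s(y)$, where $\rho_s$ is a positive continuous density with mean $\mu_s$. For this $\theta$, the function $H(x_0,\cdot)$ is not affine. By Lemma 2, $\psi^-<\psi^+$ on a nonempty open subset of $\Theta$. By Theorem 3, an estimator consistent throughout $\mathcal M_B$ would have distinct subsequential limits at some law in $\mathcal M_B$. This is a contradiction. ∎

### 3.4 Treatment and Mediation Effects

**Corollary 1:** In $\mathcal M_B$, the following statements hold for each of the three types.

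(a) If $C=S=A$, the ATE has a consistent estimator.

(b) Let $S=(A,M)$ with $M$ binary, and let $C$ be constant, $A$, $M$ or $(A,M)$. Controlled direct effects always have consistent estimators. Each of the NDE, the NIE and the total effect has one if and only if $C$ does not include $M$.

(c) If $C$ includes $M$, each of these three effects has $\psi^-<\psi^+$ on a dense open subset of $\Theta$.

**Proof.** For the ATE in (a) and for controlled direct effects, $F$ does not involve $e$. If $C$ does not include $M$, then $\nu_0$ and $\nu_1$ do not vary with $z$. In all these cases $G(x,b\circ z,\mu)$ is a constant multiple of $|b\circ z|$, so Definition 2 holds.

Suppose that $C$ includes $M$. The inequalities $\nu_0\ne\nu_1$, $\delta_1\neq0$ and $\delta_1\ne\delta_0$ at $x=0$ define an open subset of $\Theta$. It is dense, because they can be achieved by slightly rescaling $f_{11}$ and tilting it in $y$.

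For $\theta$ in this set, multiply the coordinates of $u(0)$ that have $M=1$ by $\lambda$. Then $\nu_a$ becomes $\lambda w_{a1}/(w_{a0}+\lambda w_{a1})$, and $|w|$ becomes $\sum_a(w_{a0}+\lambda w_{a1})$. The two poles $-w_{a0}/w_{a1}$ are distinct, and this sum vanishes at neither. By (2), $H(0,\cdot)$ along this line is, for each of the three effects, a rational function of $\lambda$ with a pole. It is therefore not affine near $\lambda=1$. Lemma 2 and Theorem 1 finish the proof. ∎

Thus the arrow $M\to R^X$, which is present in Mechanisms IV–VI, decides whether the natural effects are estimable. Differentiability of the estimand does not decide estimability. Under Mechanisms I–III, the nonsmooth value $E\max(\mu_0,\mu_1)$ is estimable, while the smooth overlap-weighted numerator is not.

### 3.5 Rounded Outcomes

The interval also has a meaning at every law, including smooth ones. Let $\Pi$ be a finite partition of $[0,1]$ into intervals. Suppose that records with a missing confounder report only the cell containing $Y$. Let $I_\Pi(P)$ be the set of values $\psi(P')$ over all $P'\in\mathcal M_B$ that give these data the same law as $P$ does.

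**Theorem 4:** For every $P\in\mathcal M_B$ and every $\Pi$, we have $I(P)\subseteq I_\Pi(P)$. As the mesh of $\Pi$ tends to zero, $\inf I_\Pi(P)\to\psi^-(P)$ and $\sup I_\Pi(P)\to\psi^+(P)$.

**Proof.** Let $t\in I(P)$. Apply Lemma 1(b) to the functions $b_s(x)$ and $\int_Dq_s(x,y)\,dy$, for $s\in\mathcal S$ and $D\in\Pi$. Define $P'$ by $p_s'=p_su'_{c(s)}/u_{c(s)}$, with inverse response probabilities $u'$ and $v$.

The constraints involving $b_s$ make $P'$ a probability law and preserve $P(S=s,R^X=0)$. The subdensities $q_s$ and $q_s^{10}$ are unchanged, so $P'\in\mathcal M_B$. By (3), each $\int_Dq_s^{01}$ is unchanged, and hence so is $q_s^{00}$. Finally, $\psi(P')=t$.

Conversely, any $P'\in\mathcal M_B$ with the same rounded data has the same $q$, $q^{10}$, $q^{00}$ and $\kappa$. By (5) and (6), it has the same $H$. Its function $u'$ satisfies (4) for type 2, and it satisfies (3) integrated over $[0,y]$ for each endpoint $y$ of $\Pi$. As the mesh tends to zero, every weak limit of such functions solves (3), and (4) for type 2, so it equals $u$. Weak compactness and Lemma 1(a) complete the proof. ∎

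Rounding all outcomes can only enlarge the identified set. When $\psi^-<\psi^+$, any rounding therefore destroys point identification, and finer rounding does not shrink the bounds below $I(P)$.

## 4 Identification under Positivity Alone

The identification theorems of Ria et al. (2026) require positive response probabilities but no lower bound. In that model the difficulty persists even when the observed law is known exactly.

**Theorem 5:** Let $C=S=A$, with any of the three types. No Borel function of the observed-data law, under the total variation metric, equals the ATE throughout $\mathcal M_\infty$. This remains true if $1/3\le P(A=1\mid X)\le2/3$ and the complete-case density is bounded above and away from zero.

Borel functions include expectations of bounded statistics, and they are closed under arithmetic, countable suprema and pointwise limits. No formula assembled from these operations gives the ATE on $\mathcal M_\infty$, even with countably many nested limits. On $\mathcal M_B$, in contrast, the ATE equals $\lim_nE\hat\psi_n$.

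A related phenomenon is that inverses of linear injections between separable Banach spaces can have arbitrarily high Borel class (Saint-Raymond, 1976). Our proof builds the classical coding of Borel sets by trees into the missingness model. It uses two facts from Kechris (1995, Theorems 13.7 and 22.4), where $\mathbb N=\{0,1,\ldots\}$.

1. Every Borel subset of $\{0,1\}^{\mathbb N}$ is a continuous injective image of a closed subset of $\mathbb N^{\mathbb N}$.
2. For every countable ordinal $\alpha\ge1$, some Borel subset of $\{0,1\}^{\mathbb N}$ is not of class $\boldsymbol\Sigma^0_\alpha$.

**Proof of Theorem 5.**

*Construction.* A node is a nonempty finite sequence in $\mathbb N$. A tree is a set of nodes closed under taking nonempty initial segments. A branch is an infinite sequence $\beta$ whose initial segments $\beta|k$ all lie in the tree. We consider trees $\mathcal T$ that contain the node $(0)$, with the product topology on their indicator functions.

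Partition $[0,1)$ into intervals $D_\omega$ of positive length $|D_\omega|$, one for each node $\omega$. Define two probability sequences, indexed by $k\ge1$, that differ only in their first two terms:

$$(\varrho_{0,k})=(\tfrac12,\tfrac14,\tfrac18,\tfrac1{16},\ldots),\qquad(\varrho_{1,k})=(\tfrac14,\tfrac12,\tfrac18,\tfrac1{16},\ldots).$$

For a node $\omega$ of length $k$, put

$$\phi_{a,\omega}=1_{D_\omega}-1(\omega\in\mathcal T)\frac{\varrho_{a,k}}{\varrho_{a,k+1}}\sum_{j\in\mathbb N}1_{D_{(\omega,j)}}.$$

Let $\ell_i$ be the Legendre polynomials on $[0,1]$, normalized by $\ell_i(1)=1$, so that $|\ell_i|\le1$. For $i\ge1$, let $\chi_{\omega,i}$ be $\ell_i$ transferred affinely to $D_\omega$ and set to zero elsewhere.

List all the functions $\phi_{a,\omega}$ and $\chi_{\omega,i}$ as $g_{a,1},g_{a,2},\ldots$, in an order independent of $a$ and $\mathcal T$, starting with $g_{a,1}=\phi_{a,(0)}$. Each is bounded by 4 in absolute value. Hence

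$$f_a(x,y)=1+\sum_{i\ge1}2^{-i-3}g_{a,i}(x)\ell_i(y)$$

lies in $[1/2,3/2]$ and integrates to one in $y$.

Let $Q_{\mathcal T}$ have density $f_a(x,y)/6$ when $R^X=1$ and $\{1+\int f_a\,dx\}/6$ when $R^X=0$, with each outcome then retained independently with a fixed positive probability. The map $\mathcal T\mapsto Q_{\mathcal T}$ is continuous.

*Trees with one branch.* Suppose that $\mathcal T$ has exactly one branch $\beta$. Put

$$d_a=\sum_{k\ge1}\varrho_{a,k}\,1_{D_{\beta|k}}/|D_{\beta|k}|,\qquad u_a=2+d_a,\qquad p_a=f_au_a/6.$$

Then $\int d_a=1$ and $\int d_ag_{a,i}=0$ for all $i$, so $\int f_ad_a\,dx=1$. The law defined by $p$ and $u$ therefore has observed law $Q_{\mathcal T}$. Its propensity score lies in $[1/3,2/3]$ because $1/2\le u_1/u_0\le2$.

To check completeness in $Y$, suppose that $\int g(x)f_a(x,y)\,dx=0$ for almost every $y$. Then $g$ is integrable, and orthogonality gives $\int g=0$ and $\int gg_{a,i}=0$ for all $i$. The constraints from the $\chi_{\omega,i}$ make $g$ constant on each $D_\omega$. The constraints from the $\phi_{a,\omega}$ say that $\gamma_\omega=\int_{D_\omega}g$ satisfies

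$$\gamma_\omega=1(\omega\in\mathcal T)\frac{\varrho_{a,k}}{\varrho_{a,k+1}}\sum_j\gamma_{(\omega,j)}.$$

If $\gamma_\omega\ne0$, then $\omega\in\mathcal T$ and some child of $\omega$ also has a nonzero value. Iterating produces a branch through $\omega$, which must be $\beta$. The recursion then shows that $g$ is a multiple of $d_a$, and $\int g=0$ forces $g=0$.

To check completeness in $X$, suppose that $\int g(y)f_a(x,y)\,dy=0$ for almost every $x$. Then

$$\lambda_0+\sum_{i\ge1}\lambda_ig_{a,i}=0,\qquad\lambda_0=\int g,\qquad\lambda_i=2^{-i-3}\int g\ell_i,$$

and the coefficients are absolutely summable. Orthogonality on each $D_\omega$ shows that the coefficients of the $\chi_{\omega,i}$ vanish. Evaluating on $D_{(j)}$ shows that the coefficient of $\phi_{a,(j)}$ equals $-\lambda_0$ for every $j$, so summability gives $\lambda_0=0$. Induction on the length of $\omega$ shows that all remaining coefficients vanish. Hence $g=0$, and the law belongs to $\mathcal M_\infty$ for all three types.

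Since $\int y\ell_1\,dy=1/6$ and $\int y\ell_i\,dy=0$ for $i\ge2$, we have $\mu_a=1/2+\phi_{a,(0)}/96$. With $D^*=\bigcup_jD_{(0,j)}$, this gives $\mu_1-\mu_0=1_{D^*}/64$, and therefore

$$\tau=\frac{|D^*|}{96}+\frac{1(\beta\text{ starts with }0)}{512}. \tag{10}$$

*Contradiction.* Suppose that a Borel function $\Phi$ gives the ATE at all these laws. Then

$$\mathcal B=\{\mathcal T:\Phi(Q_{\mathcal T})>|D^*|/96\}$$

is Borel, so it has class $\boldsymbol\Sigma^0_\alpha$ for some countable $\alpha$.

Let $\mathcal E\subseteq\{0,1\}^{\mathbb N}$ be any Borel set. Apply fact 1 to $\mathcal E$ and to its complement, and prefix the resulting sequences by 0 and 1, respectively. This gives a closed set $\mathcal F\subseteq\mathbb N^{\mathbb N}$ and a continuous bijection $\pi:\mathcal F\to\{0,1\}^{\mathbb N}$ such that $\pi(\beta)\in\mathcal E$ exactly when $\beta$ starts with 0.

For $\zeta\in\{0,1\}^{\mathbb N}$, let $\mathcal T_\zeta$ consist of $(0)$ and all nodes $\beta|k$ with $\beta\in\mathcal F$ and $\pi(\beta)|k=\zeta|k$. This is a tree. Membership of each node depends on finitely many digits of $\zeta$, so $\zeta\mapsto\mathcal T_\zeta$ is continuous. Because $\mathcal F$ is closed and $\pi$ is continuous, the only branch of $\mathcal T_\zeta$ is $\pi^{-1}(\zeta)$.

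By (10), $\mathcal E=\{\zeta:\mathcal T_\zeta\in\mathcal B\}$. As a continuous preimage of $\mathcal B$, this set has class $\boldsymbol\Sigma^0_\alpha$. Since $\mathcal E$ was arbitrary, this contradicts fact 2. ∎

## 5 Illustration

An exact calculation shows that the interval can be substantial. Let $C=S=(A,M)$ and $B=9$. Let $X$ be uniform, and let $A$ and $M$ be independent fair coins that are independent of $X$, so the NIE is zero. Let one quarter of the confounder values be missing, with $u\equiv4/3$, and take any outcome law satisfying Assumption 2. For the NIE,

$$H(x,z)=\frac{3}{16}\,\delta_1(x)\,|z|\left(\frac{z_{11}}{z_{10}+z_{11}}-\frac{z_{01}}{z_{00}+z_{01}}\right).$$

Table 1 gives a convex combination in which each coordinate has mean $4/3$.

*Table 1: A convex combination that changes the NIE.*

| $(z_{00},z_{01},z_{10},z_{11})$ | Weight | $H/\delta_1$ |
|---|---|---|
| $(9,1,1,9)$ | $1/24$ | $3$ |
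| $(1,9,1,1)$ | $1/24$ | $-0.9$ |
| $(1,1,9,1)$ | $1/24$ | $-0.9$ |
| $(1,1,1,1)$ | $21/24$ | $0$ |

The weighted mean of $H$ is $\delta_1/20$, and exchanging the mediator labels in the table reverses its sign. Hence

$$I(P)\supseteq[-\Delta/20,\ \Delta/20],\qquad\Delta=E|\delta_1(X)|.$$

When $\delta_1$ has constant sign, these endpoints are the indirect effects of a treatment that shifts the prevalence of the mediator by five percentage points in either direction.

In their NHANES analysis, Ria et al. (2026) estimate natural effects under Mechanism VI from a depression score with 28 possible values. If that score is viewed as a rounded continuous outcome in our model, the identified set contains $I(P)$ by Theorem 4, however fine the scale. Any narrower conclusion must draw on further restrictions, such as their parametric model.

## 6 Discussion

Mechanisms I–VI share one identification argument but differ in what they allow us to estimate. With a known lower bound on the response probabilities, the ATE under Mechanisms I–III needs no smoothness. Under Mechanisms IV–VI, the total and natural effects require a further assumption. Either removing the arrow from the mediator to $R^X$ or assuming that the confounder's response probability is Hölder continuous is enough. Under positivity alone, uniqueness of the solution does not even provide a Borel formula for the ATE.

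These results have limitations. First, the confounder and outcome are scalar, bounded and continuous, and the fully observed variables are discrete. Second, Theorem 3 is generic in the topological sense, and the laws at which $\hat\psi_n$ fails have response probabilities that are not Hölder continuous. Theorem 4 holds at every law, but its alternatives may also be rough. Third, we give no rate of convergence or efficient algorithm for $\hat\psi_n$.

A natural direction for future work is to extend the criterion to several confounders with separate response indicators, where products of different inverse response probabilities enter the estimand.

## Supplementary Material

### S1 Proof of Lemma 1

The convex hull of the graph of $H(x,\cdot)$ is compact, so the extrema defining the envelopes are attained. Convex duality gives

$$\underline H(x,z)=\sup_{\lambda\in\mathbb Q^{\mathcal C}}\ \min_{z'\in\mathcal Z}\{H(x,z')+\lambda\cdot(z-z')\}.$$

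Thus $\underline H$ is jointly measurable, and it is convex and lower semicontinuous in $z$. Its absolute value is at most the integrable function $B\|F\|_\infty|b(x)|$.

(a) The functional $g\mapsto\int\underline H\{x,g(x)\}\,dx$ on $\mathcal U$ is convex. It is lower semicontinuous in $L^1$ by Fatou's lemma, and hence weakly lower semicontinuous by Mazur's theorem. Since $H\ge\underline H$, we obtain $\liminf_k\int H\{x,u^k(x)\}\,dx\ge\psi^-$. Applying the same argument to $-H$ gives the upper bound.

(b) We use the following result of Aumann (1965). Let $\Gamma$ be a set-valued map from $[0,1]$ into a Euclidean space, with Borel graph and bounded by an integrable function. Then the set of integrals of its measurable selections is unchanged when each $\Gamma(x)$ is replaced by its convex hull.

Using Borel versions of all functions, take

$$\Gamma(x)=\big\{\big(H(x,z),\,z,\,g_1(x)z,\ldots,g_l(x)z\big):z\in\mathcal Z\big\}.$$

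Write $t=\lambda\psi^-+(1-\lambda)\psi^+$ with $\lambda\in[0,1]$. The point

$$\big(\lambda\underline H\{x,u(x)\}+(1-\lambda)\overline H\{x,u(x)\},\ u(x),\ g_1(x)u(x),\ldots,g_l(x)u(x)\big)$$

lies in the convex hull of $\Gamma(x)$. Some selection of $\Gamma$ therefore has the same integral, and its second component is the required $u'$. ∎

### S2 Proof of Lemma 2

Fix a monomial and an integer $l\ge1$. The condition that some finite linear combination of sections of $f_s$ lies at distance less than $1/l$ from that monomial is open in $\theta$. Hence $\Theta^*$ is a countable intersection of open sets.

For density, approximate each $f_s$ by

$$f(x,y)=\sum_{i,j<d}a_{ij}x^iy^j+\varepsilon e^{xy},$$

where $\varepsilon>0$ is small and the $d\times d$ matrix $(a_{ij})+\varepsilon\,\mathrm{diag}(1/j!)$ is invertible. Only finitely many values of $\varepsilon$ are excluded.

Suppose that a finite signed measure in $x$ annihilates every section $f(\cdot,y)$. Comparing coefficients of $y^j$ for $j\ge d$ shows that its moments of those orders vanish. Invertibility shows that the remaining moments vanish too, so the measure is zero. By the Hahn–Banach theorem, the sections span a dense subspace. The other direction is symmetric. Thus the members of $\Theta^*$ with analytic $f$ are dense, and $\Theta^*$ is residual.

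For $\theta\in\Theta^*$, the density $q_s$ is proportional to $f_s$, which is bounded above and away from zero. Any $g$ in Definition 1 is therefore integrable. If it annihilates almost every section, it annihilates all sections by continuity, and so it is zero. This holds in both directions, so $P_\theta\in\mathcal M_B$.

For each $\theta\in\Theta$, the function $H$ is continuous on $[0,1]\times\mathcal Z$, and it depends continuously on $\theta$ in the uniform norm. Taking an envelope does not increase uniform distances, and a finite convex or concave function is continuous in the interior of its domain. Since $u(x)$ is interior to $\mathcal Z$, both $\underline H\{x,u(x)\}$ and $\overline H\{x,u(x)\}$ are continuous in $(x,\theta)$. Dominated convergence gives continuity of $\psi^\pm$.

Finally, $\overline H(x_0,\cdot)-\underline H(x_0,\cdot)$ is nonnegative and concave. If it vanishes at the interior point $u(x_0)$, it vanishes on all of $\mathcal Z$, and $H(x_0,\cdot)$ is then affine. So if $H(x_0,\cdot)$ is not affine, the two integrands in (7) differ at $x_0$. By continuity they differ near $x_0$, which gives $\psi^-<\psi^+$. ∎
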